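# Fixed parameter lists for the combined scalarizing method: the number of scalar problems and the size of the penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rastegar and Khorram proved that every (ε-)properly efficient solution of a multiobjective problem is (approximately) optimal for their combined scalarized problem, with parameters that depend on the solution. We show that, when the $p$ objectives take values in $[0,1]$ and ε may be enlarged by a prescribed $h\in(0,1]$, one finite list of parameters serves all problems, all solutions and all ε. No convexity is assumed. The lists used, called $h$-complete, are exactly those whose optimal solutions approximate the efficient set within $h$ on every such problem with compact image. Their least length is found exactly for $p\le4$. As $h\to0$, the least length divided by $h^{1-p}$ has lower and upper limits $\frac12+\frac1{4p}+O(p^{-2}\log p)$, whereas fixed lists of ε-constraint, hybrid, elastic or conic problems need at least $(1-o(1))h^{1-p}$ members. If the slopes of each scalarizing function may differ by a factor of at most $R$, an $h$-complete list exists if and only if $R>(p-1)/h$. For fixed $p$, $h\le1/4$ and $R\ge4p/h$, its least length has order $h^{1-p}\max\{1,1/(Rh^2)\}$.

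**Keywords:** Multiple objective programming, Scalarization, ε-properly efficient solutions, Penalty parameters, Approximation of the efficient set.

## 1 Introduction

A multiobjective optimization problem (MOP) is usually solved through a family of single objective problems (SOPs) depending on parameters. The optimal solutions of these problems should be efficient, preferably with bounded trade-offs in the sense of Geoffrion [7], and every solution of that kind should be obtainable. Ehrgott and Ruzika [5] proved results of this type by adding slack and surplus variables to the ε-constraint method. Rastegar and Khorram [15] combined that idea with a weighted sum and allowed a flexible constraint on each of the $p$ objectives. Their main results connect the combined problem with proper efficiency (Theorems 3.4 and 3.6 of [15]) and with ε-proper efficiency (Theorems 6.3, 6.11 and 6.13 of [15]). Related characterizations were given by Kasimbeyli [10] for conic scalarization, by Zamani and Soleimani-damaneh [17] for general scalarizing functions, and by García-Castaño et al. [6] in normed spaces.

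The necessary conditions in these works choose the parameters after the solution is known. In [15], the right-hand side is $f(\hat x)-\varepsilon$, and the penalty is a trade-off bound of $\hat x$. Such a statement does not say which problems to solve, how many are needed, or how large the penalties must be.

The number of subproblems has been studied in the theory of approximate Pareto sets. For objectives in $[0,1]$ and additive accuracy $h$, the grid argument of Papadimitriou and Yannakakis [14] gives the order $h^{1-p}$, which is known to be best possible; see also [1]. The stripe construction of Herzel et al. [9] uses about $h^{1-p}$ constrained problems and is exact in one objective. A grid of right-hand sides is also used by Mavrotas [13]. Bazgan et al. [2] bound the number of nondominated points by the width of a product of chains. Helfrich et al. [8] study the approximation quality of whole families of scalarizations, and adaptive choices of parameters are analysed in, for example, [4].

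In this paper the order of the quantifiers in the necessary conditions of [15] is reversed. For objectives in $[0,1]$, we construct one finite list of combined problems, depending only on $p$ and $h$, that characterizes ε-proper efficiency up to a shift of ε by $h$. We then study the shortest such lists.

- For $p\le4$ the least length is found exactly. It is about $\frac34h^{-2}$ for $p=3$ and $\frac23h^{-3}$ for $p=4$. No method returning one solution per subproblem, even an adaptive one, approximates within $h$ with fewer subproblems in the worst case.
- For $p\ge5$ the combined method does not attain this general lower bound asymptotically. Its leading constant is located within 9% for every $p$, and is $\frac12+\frac1{4p}+O(p^{-2}\log p)$.
- Fixed lists of ε-constraint, hybrid, elastic or conic problems have leading constant at least 1. So for every $p\ge3$ and small $h$, the combined method needs strictly fewer problems than these predecessors.
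- The dependence of the length on the permitted penalty is found up to factors depending on $p$, for $h\le 1/4$ and penalty ratios of at least $4p/h$. There are thresholds at ratios of order $h^{-1}$, $h^{-2}$ and, for $p\ge3$, $h^{-3}$.

These results come from one geometric fact. Apart from a negligible set, the outcomes for which one combined problem gives a guarantee lie near a monotone axis-parallel path with at most one turn, and every such grid path can be realized.

Section 2 contains the definitions. Section 3 introduces complete lists and proves the uniform characterization. Short lists are constructed in Section 4, and lower bounds are proved in Section 5. Section 6 treats the penalties, and Section 7 summarizes the results.

## 2 Preliminaries and basic definitions

Let $p\ge2$, let $X$ be any nonempty set, and consider

$$\min_{x\in X}\ f(x)=(f_1(x),\dots,f_p(x)).\tag{2.1}$$

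The MOP is called *normalized* if $f(X)\subseteq Q:=[0,1]^p$. Boundedness of $f(X)$ is a standing assumption in [15], and known bounds allow normalization by a change of units. Vector inequalities $\le$ and $<$ hold in every component. We write $e_k$ for the unit vectors, $\mathbf 1=(1,\dots,1)$, $t^+=\max\{t,0\}$ and $[n]=\{1,\dots,n\}$. Throughout, $0<h\le1$.

**Definition 2.1** ([11, 12]). Let $\varepsilon\in\mathbb R^p$, $\varepsilon\ge0$, let $\hat x\in X$, and put $z=f(\hat x)-\varepsilon$. The point $\hat x$ is called

1. *ε-weakly efficient* if no $x\in X$ satisfies $f(x)<z$;
2. *ε-efficient* if no $x\in X$ satisfies $f(x)\le z$ and $f(x)\ne z$;
3. *ε-properly efficient* if it is ε-efficient and there is $M>0$ such that, whenever $f_i(x)<z_i$, some $j$ satisfies $f_j(x)>z_j$ and $z_i-f_i(x)<M(f_j(x)-z_j)$.

The corresponding sets are $X_{\varepsilon WE}\supseteq X_{\varepsilon E}\supseteq X_{\varepsilon PE}$. For $\varepsilon=0$ these are the usual notions of weak efficiency, efficiency and Geoffrion proper efficiency.

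Let $W_p(n)$ be the number of points in the *middle layer* of $[n]^p$, that is, the points with coordinate sum $\lfloor p(n+1)/2\rfloor$. In particular,

$$W_2(n)=n,\qquad W_3(n)=\lceil 3n^2/4\rceil,\qquad W_4(n)=(2n^3+n)/3 .$$

Let $B_p$ be the density of a sum of $p$ independent uniform variables on $[0,1]$. It is continuous, and positive exactly on $(0,p)$. Counting the choices of the first $p-1$ coordinates gives a Riemann sum, so

$$W_p(n)/n^{p-1}\to B_p(p/2)\qquad(n\to\infty).\tag{2.2}$$

## 3 Complete lists of scalarized problems

The combined problem of [15] is

$$\begin{aligned}\min\ &\sum_{k=1}^p\lambda_kf_k(x)-\sum_{k=1}^p\gamma_ks_k^++\sum_{k=1}^p\mu_ks_k^-\\ \text{s.t. }\ &f_k(x)+s_k^+-s_k^-\le\alpha_k\quad(1\le k\le p),\qquad x\in X,\quad s^+,s^-\ge0,\end{aligned}\tag{3.1}$$

where $\lambda,\gamma,\mu\ge0$ and $\alpha\in\mathbb R^p$. It is unbounded if some $\gamma_k>\mu_k$, so we assume $\gamma\le\mu$. Put $a=\lambda+\gamma$ and $b=\lambda+\mu$. Every pair $0\le a\le b$ occurs, for instance with $\lambda=a$, $\gamma=0$, $\mu=b-a$.

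For fixed $x$ and $t=f_k(x)-\alpha_k$, the constraints give

$$\mu_ks_k^--\gamma_ks_k^+=\gamma_k(s_k^--s_k^+)+(\mu_k-\gamma_k)s_k^-\ge\gamma_kt+(\mu_k-\gamma_k)t^+,$$

with equality at $s_k^-=t^+$, $s_k^+=(-t)^+$. We always use these values. Up to an additive constant, SOP (3.1) therefore minimizes $\Phi(f(x))$, where

$$\Phi(y)=\sum_{k=1}^p\varphi_k(y_k),\qquad \varphi_k(t)=a_kt+(b_k-a_k)\big[(t-\alpha_k)^+-(-\alpha_k)^+\big].$$

Each $\varphi_k$ is convex and nondecreasing, and $\varphi_k(0)=0$. We identify the problem with $\Phi$. If $a>0$, the problem is called *positive*, and its *spread* is $\max_kb_k/\min_ka_k$.

A point $\hat x$ is *δ-optimal* if $\Phi(f(\hat x))\le\Phi(f(x))+\delta$ for all $x\in X$. The tolerance corresponding to a vector $\varepsilon\ge0$ is

$$\tau(\hat x,\varepsilon):=\Phi(f(\hat x))-\Phi(f(\hat x)-\varepsilon)=\sum_k(\lambda_k+\gamma_k)\varepsilon_k+\sum_k(\mu_k-\gamma_k)\min\{\varepsilon_k,\hat s_k^-\}.$$

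**Lemma 3.1.** *If $\hat x$ is $\tau(\hat x,\varepsilon)$-optimal for a positive SOP (3.1), then $\hat x\in X_{\varepsilon PE}$.*

**Proof.** Put $z=f(\hat x)-\varepsilon$, take $x\in X$, and let $d=f(x)-z$. Then

$$0\le\Phi(z+d)-\Phi(z)\le\sum_kb_kd_k^+-\sum_ka_k(-d_k)^+ .$$

If $d_i<0$, this gives $a_i|d_i|\le\sum_{k\ne i}b_kd_k^+$. Hence the largest component $d_j$ is positive and $|d_i|\le(p-1)Rd_j$, where $R$ is the spread. This proves both ε-efficiency and the trade-off bound. □

**Remark 3.2.** This is Geoffrion's argument [7]. For $\varepsilon=0$ the lemma follows from Theorem 3.1 of [17], and it contains Theorem 3.4 of [15]. For general ε it contains Theorem 6.3 of [15]. The tolerance in Theorem 6.13 of [15] equals $\tau(\hat x,\varepsilon)$ for the parameters chosen there.

The next definition makes no reference to a particular MOP.

**Definition 3.3.** SOP (3.1) *controls* $z\in Q$ if

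$$\Phi\big((z_k+h)e_k\big)>\Phi(z)\quad\text{for every }k\text{ with }z_k+h\le1 .$$

A finite list of such problems is *$h$-complete* if every $z\in Q$ is controlled by a member. Let $N_p(h)$ be the least length of an $h$-complete list. Let $N_p(h,R)$ be the least length when all members are positive with spread at most $R$, or $\infty$ if there is no such list.

If $y\in Q$ and $y_k\ge z_k+h$, then $\Phi(y)\ge\Phi((z_k+h)e_k)$. Thus, when $\Phi$ controls $z$,

$$y\in Q,\quad\Phi(y)\le\Phi(z)\quad\Longrightarrow\quad y<z+h\mathbf 1.\tag{3.2}$$

Given a list and a normalized MOP, let $T(\varepsilon)$ consist of the points $\hat x$ that are $\tau(\hat x,\varepsilon)$-optimal for some member, together with the points having $f_i(\hat x)<\varepsilon_i$ for some $i$. The latter need no scalar problem as a certificate.

**Theorem 3.4.** *Fix an $h$-complete list of positive problems. For every normalized MOP the following hold.*

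*(i) For every $\varepsilon\ge0$,*
$$X_{\varepsilon PE}\subseteq X_{\varepsilon WE}\subseteq T(\varepsilon+h\mathbf 1)\subseteq X_{(\varepsilon+h\mathbf 1)PE}.$$

*(ii) If all objective values are integer multiples of $h$, the efficient solutions are exactly the optimal solutions of the members. Moreover, the image of each efficient solution is the only optimal outcome of some member.*

**Proof.** (i) Put $z=f(\hat x)-\varepsilon-h\mathbf 1$. Suppose first that some $z_i<0$. Then $\hat x\in T(\varepsilon+h\mathbf 1)$. Every $x$ satisfies $f_i(x)-z_i\ge|z_i|$ and $z_k-f_k(x)\le1$ for all $k$, so also $\hat x\in X_{(\varepsilon+h\mathbf 1)PE}$.

Otherwise $z\in Q$, and the last inclusion is Lemma 3.1. Let $\hat x\in X_{\varepsilon WE}$, and choose a member controlling $z$. By (3.2), $\Phi(f(x))\le\Phi(z)$ would imply $f(x)<f(\hat x)-\varepsilon$. Hence $\Phi(z)<\Phi(f(x))$ for all $x$, and $\hat x\in T(\varepsilon+h\mathbf 1)$.

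(ii) Optimal solutions are efficient by Lemma 3.1. Let $\hat x$ be efficient and let $\Phi$ control $f(\hat x)$. If $\Phi(f(x))\le\Phi(f(\hat x))$, then (3.2) and integrality give $f(x)\le f(\hat x)$. Therefore $f(x)=f(\hat x)$. □

Completeness is also necessary for conclusions of this kind.

**Proposition 3.5.** *(i) A list is $h$-complete if and only if it has the following approximation property: for every normalized MOP with compact $f(X)$, every choice of one optimal solution per member, and every $\hat x\in X$, some chosen solution $x$ satisfies $f(x)<f(\hat x)+h\mathbf 1$.*

*(ii) Let $h\le1/4$. Suppose that, for a list of positive problems, every properly efficient solution of every normalized MOP belongs to $T(h\mathbf 1)$. Then there is an $h'$-complete list with the same length and weights, where $h'=h(1+2h)/(1-2h)$.*

**Proof.** (i) Completeness implies the property by (3.2). If no member controls $z$, let $f$ be the identity on

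$$X=\{z\}\cup\{(z_k+h)e_k:z_k+h\le1\}.$$

Every member has an optimal solution other than $z$, and no such solution is $<z+h\mathbf 1$.

(ii) For $z\in[0,1-2h]^p$, let $f$ be the identity on the set consisting of $z+h\mathbf 1$ and the $p$ points $(z_k+h+h^2)e_k$. The point $z+h\mathbf 1$ is efficient in a finite set, hence properly efficient. So some member satisfies

$$\Phi(z)\le\varphi_k(z_k+h+h^2)<\varphi_k(z_k+h+2h^2)\quad\text{for all }k.$$

The functions $y\mapsto\Phi((1-2h)y)/(1-2h)$ form the required list. □

Since $h'=h+O(h^2)$, the asymptotic lower bounds below apply to every positive list for which Theorem 3.4(i) holds. In particular, no finite positive list makes every properly efficient solution of every normalized MOP exactly optimal.

## 4 Construction of short lists

For $\alpha\in Q$ and indices $i,j$, define the *hook*

$$H(\alpha,i,j)=Q\cap\big(\{\alpha+te_i:t\ge0\}\cup\{\alpha-te_j:t\ge0\}\big).$$

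It has corner $\alpha$, an upper arm in direction $i$, and a lower arm in direction $j$. It is a *line* if $i=j$, and is *bent* otherwise.

Take an integer $n>1/h$ and put $\eta=h-1/n$ and $G_n=\{1/n,2/n,\dots,1\}^p$. A *grid hook* is the set of points of $G_n$ on a hook whose corner is in $G_n$. The cells $\{z:g-\frac1n\mathbf 1\le z\le g\}$, $g\in G_n$, cover $Q$. A problem controls the whole cell of $g$ if

$$\varphi_k(g_k+\eta)-\varphi_k(g_k)>\sum_{l\ne k}\varphi_l(g_l)\qquad(1\le k\le p).\tag{4.1}$$

Indeed, $z$ in that cell then satisfies $\varphi_k(z_k+h)\ge\varphi_k(g_k+\eta)>\Phi(g)\ge\Phi(z)$.

The next lemma uses geometrically increasing weights, a familiar way of expressing lexicographic priorities [16].

**Lemma 4.1.** *Let $K\ge p/\eta$. For every grid hook, some positive SOP (3.1) of spread at most $K^3$ satisfies (4.1) at all its points. For a line, spread $K^2$ suffices.*

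**Proof.** It is enough that, for all $k\ne l$, the right slope of $\varphi_k$ at $g_k$ be at least $K$ times the left slope of $\varphi_l$ at $g_l$. To see this, let $m>0$ be the largest of these left slopes over $l\ne k$. By convexity, the left side of (4.1) is at least $\eta Km\ge pm$, and the right side is at most $(p-1)m$.

Use the corner as the vector $\alpha$. For a bent hook put

$$a_j=K,\quad a_k=1\ \ (k\ne j),\qquad b_i=K^2,\quad b_k=K^3\ \ (k\ne i).$$

At $g=\alpha+te_i$ with $t>0$, both slopes in coordinate $i$ equal $K^2$. Every other coordinate has left slope at most $K$ and right slope $K^3$.

At $g=\alpha-te_j$ with $t\ge0$, coordinate $j$ has left slope $K$ and right slope at least $K$. Every other coordinate has left slope 1 and right slope at least $K^2$. The condition holds in both cases.

For a line in direction $i$, it holds with $a_i=b_i=K$ and with $a_k=1$, $b_k=K^2$ for $k\ne i$. □

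Identify $G_n$ with $[n]^p$, and let $H_p(n)$ be the least number of grid hooks covering it. Part (i) of the following lemma starts from the symmetric chain partition of a square grid due to de Bruijn et al. [3].

**Lemma 4.2.**

*(i) $H_p(n)\le W_p(n)$ for $p\le4$.*

*(ii) $H_p(n)\le\frac{p}{2(p-1)}(n+1)^{p-1}$ for every $p\ge2$.*

*(iii) $\limsup_{n\to\infty}H_p(n)/n^{p-1}\le\frac12+\frac1{4p}+O(p^{-2}\log p)$ as $p\to\infty$.*

**Proof.** (i) The sets $\{(s,t):\min\{s,n+1-t\}=r\}$, $r\in[n]$, partition $[n]^2$ into $n$ hooks. This settles $p=2$. On each of them the coordinate sums run through an interval of integers centred at $n+1$. Similarly, $[n]$ is a single line centred at $(n+1)/2$.

For $p=3,4$, these partitions divide $[n]^2\times[n]^{p-2}$ into products $A\times D$. Divide each product into copies of its longer factor, by fixing a point of the shorter factor. Each copy is a grid hook. Its coordinate sums form an interval of integers of half-length $(\max\{|A|,|D|\}-1)/2$, whose centre is within $(\min\{|A|,|D|\}-1)/2$ of $p(n+1)/2$. Hence each copy contains exactly one point of the middle layer, and there are $W_p(n)$ copies.

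(ii) For $1\le r\le\lceil n/2\rceil$, put $r'=n+1-r$ and $m=r'-r+1$. The $r$th *shell* consists of the points of $\{r,\dots,r'\}^p$ with some coordinate equal to $r$ or $r'$. The shells cover $[n]^p$.

Read indices modulo $p$. For each $j$, take the $m^{p-2}$ hooks with $\alpha_j=r'$, $\alpha_{j+1}=r$ and the other coordinates of $\alpha$ in $\{r,\dots,r'\}$, with upper direction $j+1$ and lower direction $j$. They cover all points of the shell with $z_j=r'$ or $z_{j+1}=r$. So $pm^{p-2}$ hooks cover the shell. By convexity, $m^{p-2}\le\frac12\int_{m-1}^{m+1}t^{p-2}dt$. Summing over $m=n,n-2,\dots$ gives (ii).

(iii) Let $p$ be so large that $\kappa=2p^{-1}\log p<1/4$. Put $q=\lfloor p/3\rfloor$ and $L=\lfloor\kappa n\rfloor$. In $[n]^3$, with indices modulo 3, consider the sets

$$\{z:\min\{z_{j+1},\,n+1-z_j\}=r,\ z_{j+2}=t\},\qquad j\in[3],\quad1\le r\le L,\quad L<t\le n-L.$$

Each is a hook with $2(n-r)+1$ points; call $j$ its type and $r$ its depth. Hooks of the same type are disjoint. A point on hooks of types $j$ and $j+1$ would have $z_j,z_{j+2}\in(L,n-L]$. This would force both $z_{j+1}\le L$ and $z_{j+1}>n-L$. Thus all these hooks are disjoint, and together with the remaining singletons they partition $[n]^3$. For $0\le u\le\kappa$, the proportion of points on hooks of depth at most $un$ tends to

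$$F(u)=3(1-2\kappa)(2u-u^2)\ge6(1-3\kappa)u .$$

Partition $[n]^p=([n]^3)^q\times[n]^{p-3q}$ into products of these pieces, using singletons in the last factor. Divide every product having a hook factor into copies of a longest factor. For a point $z$ of such a product, let $U(z)$ be the least depth of a factor divided by $n$. Put $U(z)=\kappa$ elsewhere. The copy through $z$ has at least $2n(1-U(z))$ points. So the number of copies is at most $n^{p-1}$ times the mean of $1/(2(1-U))$ over $[n]^p$. For $u<\kappa$, the proportion of points with $U>u$ tends to $(1-F(u))^q$.

The remaining points are covered by the lines in direction 1 whose blocks $2,\dots,q$ are singleton pieces. Consequently,

$$\begin{aligned}\limsup_{n\to\infty}\frac{H_p(n)}{n^{p-1}}&\le\frac12+\int_0^\kappa\frac{(1-F(u))^q}{2(1-u)^2}\,du+(1-F(\kappa))^{q-1}\\&\le\frac12+\frac1{12q(1-3\kappa)(1-\kappa)^2}+e^{-6(q-1)(1-3\kappa)\kappa}.\end{aligned}$$

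The second term is $\frac1{4p}+O(p^{-2}\log p)$, and the third is $p^{-4+o(1)}$. □

**Theorem 4.3.** *Let $n>1/h$ be an integer. There is an $h$-complete list of $H_p(n)$ positive problems, each of spread at most $(p/(h-1/n))^3$. Theorem 3.4 therefore holds with a list whose length satisfies the bounds of Lemma 4.2.*

**Proof.** Apply Lemma 4.1, with $K=p/\eta$, to each hook of a smallest cover. □

**Remark 4.4.** Theorems 3.4 and 4.3 are uniform versions of Theorems 3.6 and 6.13 of [15]. Neither $f(\hat x)$ nor a trade-off bound enters the parameters, and proper efficiency of $\hat x$ is not assumed. For example, with three integer objectives ranging over $0,\dots,99$, the same 7500 problems generate the nondominated set of every instance. The full grid of right-hand sides for two constraints has 10000 members.

## 5 Lower bounds on the number of problems

The first bound is the standard antichain argument; compare [2].

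**Proposition 5.1.** *Let $n=\lfloor1/h\rfloor+1$. There is a finite normalized MOP for which every set of solutions approximating all feasible points, in the sense of Proposition 3.5(i), has $W_p(n)$ elements. In particular, $N_p(h)\ge W_p(n)$.*

**Proof.** Let $f$ be the identity on the points $h(g-\mathbf 1)$, where $g$ runs through the middle layer of $[n]^p$. For two such points, $y<z+h\mathbf 1$ implies $y\le z$, and hence $y=z$. □

This bound applies to any method returning one solution per subproblem. Stronger bounds for SOP (3.1) come from a converse of Lemma 4.1.

**Lemma 5.2.** *Let $h\le\theta\le1/4$, and let $C$ be the set of points of $[\theta,1-\theta]^p$ controlled by one SOP (3.1). There is a hook $H$, with upper direction $i$ and lower direction $j$, having the following properties.*

*(i) For every Lipschitz function $w:Q\to[0,\infty)$,*
$$\int_Cw\,dz\le h^{p-1}\Big(\int_Hw\,ds+O(\theta+h/\theta)\Big),$$
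*where $ds$ is arc length and the implied constant depends only on $p$ and $w$.*

*(ii) If $H$ is bent, then $b_j>(\theta/h)b_i>(\theta/h)^2a_j>(\theta/h)^3a_i$.*

**Proof.** Projecting $\alpha$ onto $Q$ does not change $\Phi$ on $Q$, so assume $\alpha\in Q$. For $z\in C$ put $\Delta_k=\varphi_k(z_k+h)-\varphi_k(z_k)$. Control gives

$$b_kh\ge\Delta_k>\varphi_l(z_l)\ge a_l\theta\qquad(k\ne l).\tag{5.1}$$

Thus the numbers $\rho_k=\varphi_k(z_k)/\Delta_k$ are defined, and $\rho_k\rho_l<1$ for $k\ne l$.

Call coordinate $k$ of $z$ *low* if $z_k\le\alpha_k-h$, and *high* if $z_k\ge\alpha_k+\theta$. We have

$$\begin{aligned}k\text{ low}&\ \Longrightarrow\ \Delta_k=a_kh,\quad\varphi_k(z_k)=a_kz_k,\quad\rho_k\ge\theta/h;\\ z_k\ge\alpha_k&\ \Longrightarrow\ \Delta_k=b_kh,\quad\varphi_k(z_k)\ge b_k(z_k-\alpha_k),\quad\rho_k\ge(z_k-\alpha_k)/h.\end{aligned}\tag{5.2}$$

Three consequences follow.

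(a) At most one coordinate of $z$ satisfies $|z_k-\alpha_k|\ge h$, since such a coordinate has $\rho_k\ge1$.

(b) If $k$ is low or high, then every $l\ne k$ has $\rho_l<h/\theta$. Hence $\alpha_l-h<z_l<\alpha_l+h^2/\theta$.

(c) Let $l\ne k$. If $k$ is high, then $b_lh>b_k\theta$. If $k$ is low, then $a_kh>a_l\theta$ and $b_lh>a_k\theta$. These inequalities come from (5.1) and (5.2).

By (c), a coordinate that is high at some point of $C$ is the unique index $i$ minimizing $b_i$. A coordinate that is low at some point is the unique index $j$ maximizing $a_j$. If only one of these situations occurs, give $i$ and $j$ the same value. If neither occurs, put $i=j=1$. Let $H=H(\alpha,i,j)$. Now (ii) follows from (c).

By (a), the points of $C$ with no low or high coordinate have volume at most $p(\theta+h)(2h)^{p-1}$. By (b), the other points lie in two boxes along the arms of $H$. Each box has cross-section $h^{p-1}(1+h/\theta)^{p-1}$, and each of its points differs from its projection on the arm by at most $h$ in every coordinate. Integration along the arms gives (i). □

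Let $c_p^-$ and $c_p^+$ be the lower and upper limits of $h^{p-1}N_p(h)$ as $h\to0$, and put

$$\sigma_p=\sum_{k\in\mathbb Z}B_p(p/2+2k).$$

**Theorem 5.3.** *Let $n=\lfloor1/h\rfloor+1$.*

*(i) If $p\le4$, then $N_p(h)=W_p(n)$ for every $h\in(0,1]$.*

*(ii) For every $p\ge2$,*
$$\max\Big\{\sigma_p,\ \frac12+\frac1{4(p+1)}\Big\}\le c_p^-\le c_p^+\le\frac p{2(p-1)}.$$

*(iii) If $p\ge5$, then $\liminf_{h\to0}N_p(h)/W_p(n)>1$.*

*(iv) As $p\to\infty$, both $c_p^-$ and $c_p^+$ equal $\frac12+\frac1{4p}+O(p^{-2}\log p)$.*

**Proof.** Part (i) and all upper bounds follow from Theorem 4.3, Lemma 4.2 and Proposition 5.1.

For the lower bounds we use weak duality for covering. Suppose that $w\ge0$ is Lipschitz and $\int_Hw\,ds\le1$ for every hook. Summing Lemma 5.2(i) over a complete list, with $\theta=\sqrt h$, and letting $h\to0$ gives

$$c_p^-\ge\int_Qw\,dz.\tag{5.3}$$

First take $w(z)=\psi(z_1+\dots+z_p)$, where $\psi\ge0$ is Lipschitz, has period 2, and has integral 1 over a period. A hook has length at most 2, and the coordinate sum increases along it at unit speed. So (5.3) gives $c_p^-\ge\int\psi B_p$. Concentrating $\psi$ at $p/2+2\mathbb Z$ yields $c_p^-\ge\sigma_p$.

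Next take $w=(1+d)/2$, where $d(z)=\min_k\min\{z_k,1-z_k\}$. Its integral on a line is at most $3/4$. For a bent hook put $u=\alpha_i$ and $v=1-\alpha_j$. The upper arm has length $1-u$, and $d\le v$ on it. The lower arm has length $1-v$, and $d\le u$ on it. Hence

$$\int_Hw\,ds\le\tfrac12\big[(1-u)(1+v)+(1-v)(1+u)\big]=1-uv\le1 .$$

Since $\int_Qd\,dz=\int_0^{1/2}(1-2t)^pdt=\frac1{2(p+1)}$, (5.3) completes the proof of (ii) and (iv).

Finally, for $p\ge5$ we have $B_p(p/2\pm2)>0$, so $\sigma_p>B_p(p/2)$. Together with (2.2), this proves (iii). □

**Remark 5.4.** One has $\sigma_5=29/48$, $\sigma_6=17/30$ and $\sigma_7=781/1440$. For $p\ge8$, the ratio of the upper to the lower bound in (ii) is at most $1+(p+3)/(2p^2+p-3)$. So that ratio is below 1.09 for every $p$.

We now compare SOP (3.1) with earlier methods. Consider three classes of problems.

- **(A)** Problems (3.1) with $a_k=b_k$ for some $k$. This covers an unconstrained objective, and so includes weighted sums and the elastic and improved ε-constraint problems of [5].
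- **(B)** Problems (3.1) in which $b_k-a_k$ does not depend on $k$. These include the conic scalarizations of [10].
- **(C)** Problems with $s^-=0$ imposed. These include the ε-constraint, augmented ε-constraint and hybrid problems. An infeasible problem returns no solution.

**Theorem 5.5.** *Fix $p$. A list drawn from classes (A), (B) and (C) that has the approximation property of Proposition 3.5(i) has at least $(1-o(1))h^{1-p}$ members as $h\to0$.*

**Proof.** In class (C), put $\Phi(y)=\sum_ka_ky_k$ for $y\le\alpha$ and $\Phi(y)=\infty$ otherwise, and define control as before. The example in the proof of Proposition 3.5(i) again shows that every point of $Q$ must be controlled.

Take $\theta=\sqrt h\le1/4$. It suffices to show that each member controls a volume of at most $h^{p-1}(1+O(\sqrt h))$ in $[\theta,1-\theta]^p$. By Lemma 5.2(i) with $w=1$, this holds whenever the hook is a line.

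In class (A), $\varphi_k$ is linear, so we may take $\alpha_k=1$. Then $k$ is low at every point of $C$. By (b) in the proof of Lemma 5.2, no coordinate is high, and the hook is a line.

In class (B), a bent hook would give $b_j>2b_i$ and $a_j<b_i$ by Lemma 5.2(ii). This contradicts $b_j=a_j+b_i-a_i$.

In class (C), nothing is controlled unless $\alpha\ge0$. In that case, each controlled point is also controlled, for all large $t$, by the class (B) problem with the same $a,\alpha$ and with $b=a+t\mathbf 1$. Fatou's lemma transfers the volume bound. □

## 6 The size of the penalties

In [15] the penalty is chosen from a trade-off bound of the solution sought. For complete lists, the necessary penalty depends only on $p$ and $h$, and a larger penalty allows a shorter list.

**Theorem 6.1.** *Fix $p\ge2$.*

*(i) $N_p(h,R)<\infty$ if and only if $R>(p-1)/h$.*

*(ii) There are constants $c,c'>0$, depending only on $p$, such that for $h\le1/4$ and $R\ge4p/h$,*
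$$c\,h^{1-p}\max\Big\{1,\frac1{Rh^2}\Big\}\le N_p(h,R)\le c'\,h^{1-p}\max\Big\{1,\frac1{Rh^2}\Big\}.$$

*(iii) If $h\to0$, $Rh^2\to\infty$ and $Rh^3\to0$, then $h^{p-1}N_p(h,R)\to1$.*

*(iv) If $h\to0$ and $Rh^3\to\infty$, then the lower and upper limits of $h^{p-1}N_p(h,R)$ satisfy the estimates in Theorem 5.3(ii) and (iv). For $p=2,3,4$, the limit exists and equals $1,\frac34,\frac23$, respectively.*

**Proof.** (i) A problem controlling $z=(0,1,\dots,1)$ satisfies

$$b_1h\ge\varphi_1(h)>\Phi(z)\ge(p-1)\min_ka_k .$$

Conversely, let $R>(p-1)/h$. For $z\in Q$ take $\alpha=z$, $a=\mathbf 1$ and $b=R\mathbf 1$. Then $\varphi_k(z_k+h)=z_k+Rh>\Phi(z)$ for all $k$. For this $\Phi$, the same strict inequalities hold in a neighbourhood of $z$. Compactness of $Q$ gives a finite complete list.

(ii) For the upper bound take $n=\lceil2/h\rceil$, so that $\eta\ge h/2$, and put $\ell=Rh^2/(8p)$. For $\alpha\in G_n$ choose

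$$a=\mathbf 1,\qquad b_1=2p/h,\qquad b_k=R\quad(k\ne1).$$

We check (4.1) at the grid points $g=\alpha+te_1$ with $0\le t\le\ell$. For $k=1$, its left side is at least $p$ and its right side is at most $p-1$. For $k\ne1$, its left side is at least $Rh/2\ge p+Rh/4$, and its right side is at most $p-1+b_1\ell=p-1+Rh/4$. Each grid line in direction 1 is covered by at most $1+1/\ell$ such segments. Thus

$$N_p(h,R)\le\lceil2/h\rceil^{p-1}\Big(1+\frac{8p}{Rh^2}\Big).$$

For the lower bound, Proposition 5.1 and (2.2) give the order $h^{1-p}$. Now scale a member of a complete list so that $\min_ka_k=1$, and use (5.1) and (5.2) with $\theta=1/4$. At every $z\in C$, (5.1) gives $\Delta_k>1/4$ and $\varphi_k(z_k)<Rh$ for each $k$. If $z_k\ge\alpha_k$, it follows that $b_k>1/(4h)$ and $z_k-\alpha_k<4Rh^2$. If $k$ is low, it follows that $a_k>1/(4h)$ and $z_k<4Rh^2$.

Each coordinate therefore ranges over a set of length at most $h+8Rh^2\le9Rh^2$. By (a) in the proof of Lemma 5.2,

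$$\operatorname{vol}C\le9pRh^2(2h)^{p-1}.$$

These sets cover a cube of volume $2^{-p}$. So the length of the list is at least a constant times $h^{1-p}/(Rh^2)$.

(iii) Put $K=\sqrt R$ and $n=\lceil1/(h-p/K)\rceil$. Since $p/K=o(h)$, we have $nh\to1$ and, for small $h$, $K\ge p/\eta$. Applying Lemma 4.1 to the $n^{p-1}$ lines in direction 1 gives the upper bound.

For the lower bound take $\theta=\max\{\sqrt h,(Rh^3)^{1/3}\}$. Then $\theta\to0$, $h/\theta\to0$ and $(\theta/h)^3\ge R$. By Lemma 5.2(ii), the hook of every member is a line. Lemma 5.2(i) with $w=1$ gives $\liminf h^{p-1}N_p(h,R)\ge1$.

(iv) Put $K=R^{1/3}$ and choose $n$ as in (iii). Again $nh\to1$, and Theorem 4.3 gives $N_p(h,R)\le H_p(n)$ for small $h$. Also $N_p(h,R)\ge N_p(h)$. The assertions follow from Lemma 4.2 and Theorem 5.3. □

## 7 Conclusion

For normalized problems, the solution-dependent parameters in the necessary conditions of Rastegar and Khorram can be replaced by one finite list, at the price of a shift $h$ in ε. No shift is needed to generate the efficient solutions when the objective values are multiples of $h$. Tables 1 and 2 collect the bounds on the length of the list.

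For $p\ge5$ we have not determined the leading constant exactly, nor proved that $c_p^-=c_p^+$. Except for Proposition 5.1, the lower bounds concern lists fixed in advance, and make no claim about adaptive methods.

**Table 1.** Length of a shortest $h$-complete list, with $n=\lfloor1/h\rfloor+1$.

| Problems allowed | Objectives | Result | Reference |
|---|---|---|---|
| SOP (3.1) | $p=2$ | $n$ | Theorem 5.3(i) |
| SOP (3.1) | $p=3$ | $\lceil3n^2/4\rceil$ | Theorem 5.3(i) |
| SOP (3.1) | $p=4$ | $(2n^3+n)/3$ | Theorem 5.3(i) |
| SOP (3.1) | $p=5$ | $29/48\le c_5^-\le c_5^+\le30/48$ | Theorem 5.3(ii) |
| SOP (3.1) | $p\to\infty$ | $c_p^\pm=\frac12+\frac1{4p}+O(p^{-2}\log p)$ | Theorem 5.3(iv) |
| Classes (A), (B), (C) | fixed $p$ | at least $(1-o(1))h^{1-p}$ | Theorem 5.5 |

**Table 2.** Dependence on the spread $R$, for fixed $p$ and $h\to0$ (Theorem 6.1).

| Spread | $N_p(h,R)$ |
|---|---|
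| $R\le(p-1)/h$ | $\infty$ |
| $4p/h\le R\le h^{-2}$ | $\Theta(h^{-p-1}/R)$ |
| $h^{-2}\ll R\ll h^{-3}$ | $(1+o(1))h^{1-p}$ |
| $R\gg h^{-3}$ | at most $\big(\frac p{2(p-1)}+o(1)\big)h^{1-p}$, with equality for $p\le4$ |
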